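# Smoothing Neural Networks Find Local Minimizers of Generic Nonsmooth, Nonregular Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smoothing neural networks are known to approach Clarke stationary points. Without Clarke regularity, such points can have directions of linear descent. We consider functions obtained by nesting smooth maps and convex semialgebraic operations with arbitrary signs, and we smooth each operation separately. For almost every linear tilt of the objective and almost every choice of offsets in the inputs of the operations, every bounded trajectory converges. Outside a null set of initial points, its limit is a local minimizer with quadratic growth. No noise is injected. The result extends to gradient descent with suitable diminishing steps and confined iterates. It also extends, without an exact penalty parameter, to bounded convex feasible sets with a Slater point, given convex smoothed constraints and a growth bound on the objective. The way of smoothing is essential. On Nesterov's piecewise linear Chebyshev–Rosenbrock function in any dimension $n\ge2$, smoothing each operation gives convergence to the global minimizer from every initial point. Under Gaussian smoothing, each of the $2^{n-1}-1$ nonminimizing Clarke stationary points attracts an open set. This answers, for these smoothing methods, a question of Gürbüzbalaban and Overton.**

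***Index Terms*—Chebyshev–Rosenbrock function, Clarke stationary point, local minimizer, neural network, nonsmooth nonconvex optimization, smoothing approximation.**

## I. Introduction

A neural network for optimization is a dynamical system whose state should settle at a solution. For the nonsmooth, nonconvex problem

$$\min\ f(x)\quad\text{such that}\quad Ax=b,\quad g(x)\le0, \tag{1}$$

the early networks were differential inclusions [2]. Bian and Chen [1] replaced the data by smoothing functions [3] and let the smoothing parameter decay in time. They obtained an ordinary differential equation that approaches the Clarke stationary set and needs neither a feasible start nor an exact penalty parameter. They left open how the smoothing and its schedule should be chosen. They also raised the issue of whether the point reached is a minimizer.

This issue is serious when nonsmooth operations are nested. One test problem in [1] is a constrained variant of Nesterov's function

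$$f(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big|. \tag{2}$$

Gürbüzbalaban and Overton [4] proved that (2) has $2^{n-1}$ Clarke stationary points, of which only $(1,\dots,1)$ is a local minimizer. They saw algorithms stall near all of them, and asked whether the nonminimizing ones are really points of attraction for optimization algorithms.

Recent work on smoothing proves convergence of the whole sequence to a stationary point [5], [6], or bounds the cost of approximate stationarity for networks with smoothed activations [7]. Convergence to minimizers is known in other settings. Randomly initialized gradient methods avoid strict saddles of smooth functions [8], [9], and proximal methods do so for generic weakly convex functions [10]. Shallow ReLU networks are treated in [11]. The subgradient method with injected noise converges to local minimizers of generic Clarke regular definable functions [12]; see also [13]. The authors of [12] point out that both regularity and noise remain to be removed. Without regularity, the stochastic subgradient method can converge to a nonminimizing point for an open set of linear tilts [14], although Gaussian noise avoids one class of such points [15].

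This paper makes three contributions. First, we show that a deterministic network finds local minimizers of generic nested problems, with no assumption of weak convexity or Clarke regularity. Genericity refers to a linear tilt and to an offset in the input of each nonsmooth operation. We know of no earlier result of this kind. Second, we extend the result to constraints and to discrete time. Third, we answer the question of [4] for two smoothing methods, and the answers are opposite: Gaussian smoothing makes every spurious point of (2) attracting, while smoothing each operation makes none attracting. Hence gradient consistency, the usual requirement on a smoothing, does not ensure convergence to minimizers even for generic problems.

Several ideas are borrowed. For complementarity constraints, second-order stationary points of smoothed problems are known to have B-stationary limits under nondegeneracy conditions [16], [17]. Our nondegeneracy conditions are related to those of Griewank and Walther for nested absolute values [18]. The genericity argument follows the approach of [19], and the description of active manifolds by constant rank is due to [20]. Indefinite quadratic Lyapunov functions are a classical tool for stable manifolds. The new work is the analysis of the dynamics through nested boundary layers whose width tends to zero.

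Section II describes the functions and their smoothing, Section III the network, and Section IV its limit behavior. Section V compares the two kinds of smoothing. The proofs are in the Appendix. Throughout, smooth means $C^\infty$, null refers to Lebesgue measure, and $\nabla$ is the gradient (or transposed Jacobian) in the space variable. The letters $C$ and $\gamma$ denote positive constants that may change. A feasible point $x^*$ is a *strong local minimizer* if $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for all feasible $x$ near $x^*$.

## II. Smoothing Approximation

*Definition 1:* A *gate* is a convex semialgebraic function $h:\mathbb R^k\to\mathbb R$. A *nested function* on $\mathbb R^n$ is computed by

$$\begin{aligned}&z_i=\varphi_i(x,y_1,\dots,y_{i-1})+a_i,\quad y_i=h_i(z_i),\quad i=1,\dots,N,\\&f(x)=\varphi_0(x,y)+\langle v,x\rangle,\end{aligned}\tag{3}$$

where the $h_i:\mathbb R^{k_i}\to\mathbb R$ are gates and the $\varphi_i$ are smooth. We call $v$ the *tilt* and $a=(a_1,\dots,a_N)$ the *offset*.

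No sign or monotonicity condition is placed on the $\varphi_i$. The class contains (2), ReLU networks with smooth losses, and differences of finite convex semialgebraic functions. It also contains nested maxima, minima, Euclidean norms and extreme eigenvalues.

*Definition 2:* A *standard smoothing* $\tilde h(z,\mu)$, $\mu>0$, of a gate $h$ is one of the following.

- (S1) For any gate, $\tilde h(z,\mu)=\min_p\{h(p)+\|z-p\|^2/(2\rho\mu)\}+\kappa\mu$, with constants $\rho>0$ and $\kappa\in\mathbb R$.
- (S2) For $h(z)=\max\{0,z\}$, $\tilde h(z,\mu)=\mu\theta(z/\mu)$, where $\theta(\zeta)=\ln(1+e^\zeta)$ or $\theta(\zeta)=(\zeta+\sqrt{\zeta^2+4})/2$. For $h(z)=|z|$, use $2\theta(\zeta)-\zeta$ in place of $\theta$.

The *gatewise smoothing* $\tilde f(x,\mu)$ is obtained from (3) by replacing each $h_i$ with a standard smoothing $\tilde h_i(\cdot,\mu)$.

The smoothing of $|z|$ used in [1] is (S1) with $\rho=1/2$ and $\kappa=1/4$.

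For $s=(s_1,\dots,s_N)$ with $s_i\in\mathbb R^{k_i}$, define the chain rule quantities

$$Z_i=\nabla_x\varphi_i+\sum_{j<i}Z_js_j(\partial_{y_j}\varphi_i)^T,\qquad \lambda_i=\partial_{y_i}\varphi_0+\sum_{j>i}\lambda_j\langle s_j,\partial_{y_i}\varphi_j\rangle,$$

$$G(x,y,s)=v+\nabla_x\varphi_0+\sum_{i}(\partial_{y_i}\varphi_0)\,Z_is_i .$$

Here $Z_i$ involves only the $s_j$ with $j<i$, and $\lambda_i$ only those with $j>i$. The map $G$ is affine in $s_i$ with coefficient $\lambda_iZ_i$. Denote the intermediate values of $\tilde f$ by $\tilde z_i,\tilde y_i$, and put $\tilde s_i=\nabla\tilde h_i(\tilde z_i,\mu)$. Then $\nabla\tilde f=G(x,\tilde y,\tilde s)$.

*Definition 3:* We call $(x,s)$ a *critical pair*, and $x$ a *chain critical point*, if the values in (3) satisfy $s_i\in\partial h_i(z_i)$ for all $i$ and $G(x,y,s)=0$.

This is stationarity for backpropagation [21], with no convex hull taken over the resulting vectors.

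*Proposition 1:* The function $\tilde f$ is $C^1$ for $\mu>0$. For $x,x'$ in a bounded convex set and $\mu,\mu'\in(0,\mu_0]$,

$$|\tilde f-f|\le C\mu,\qquad \|\nabla\tilde f\|+|\partial_\mu\tilde f|\le C,$$

$$\|\nabla\tilde f(x,\mu)-\nabla\tilde f(x',\mu')\|\le L\,\frac{\|x-x'\|+|\mu-\mu'|}{\min\{\mu,\mu'\}}.\tag{4}$$

If $x_k\to x$, $\mu_k\downarrow0$ and $\nabla\tilde f(x_k,\mu_k)\to0$, then the corresponding vectors $\tilde s$ are bounded, and each of their accumulation points forms a critical pair with $x$.

## III. Proposed Neural Network

A *schedule* is a positive nonincreasing $C^1$ function $\nu$ on $[0,\infty)$ with $\nu(t)\to0$ and $\dot\nu(t)\to0$. We write $\mu_0=\nu(0)$. Without constraints, the network is

$$\dot u=-\nabla\tilde f(u,\nu(t)),\qquad u(0)=x_0.\tag{5}$$

In problem (1), let $A$ have full row rank and let $g(x)=\varphi_{N+1}(x,y)+a_{N+1}\in\mathbb R^m$, with $\varphi_{N+1}$ smooth and $y$ from (3). The offset now includes $a_{N+1}$. Let $\tilde g$ be the gatewise smoothing of $g$ and $\mathbb X$ the feasible set. Put $P=I-A^T(AA^T)^{-1}A$ and $c=A^T(AA^T)^{-1}b$. We use

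$$\dot u=-P\Big(\nabla\tilde f(u,\nu)+\frac1\nu\sum_{j=1}^m[\tilde g_j(u,\nu)]_+\nabla\tilde g_j(u,\nu)\Big),\qquad u(0)=Px_0+c.\tag{6}$$

Without inequality constraints, this is the network of [1]. For inequalities, we have replaced the adaptive gain of [1] by the gains $[\tilde g_j]_+/\nu$. Both (5) and (6) have locally Lipschitz right-hand sides, so their solutions are unique.

The following conditions serve only to bound the solutions of (6) and their gains.

- (A1) Each $\tilde g_j(\cdot,\mu)$ is convex for $\mu\in(0,\mu_0]$.
- (A2) $\mathbb X$ is bounded and contains a point $\hat x$ with $g(\hat x)<0$.
- (A3) $\|\nabla\tilde f(x,\mu)\|\le C(1+\|x\|)$ for all $x$ and $\mu\in(0,\mu_0]$.

Conditions (A1) and (A2) are as in [1]. Condition (A3) can be arranged by multiplying $\varphi_0$ by a smooth cutoff in $x$ that equals one near $\mathbb X$.

The discrete form of (5) is

$$x_{k+1}=x_k-\alpha_k\nabla\tilde f(x_k,\mu_k),\tag{7}$$

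where $\alpha_k,\mu_k>0$ satisfy

$$\mu_k\downarrow0,\qquad\sum_k\alpha_k=\infty,\qquad\frac{\alpha_k}{\mu_k}\to0,\qquad\frac{\mu_k-\mu_{k+1}}{\alpha_k}\to0.\tag{8}$$

One choice is $\mu_k=\mu_0(k+1)^{-1/3}$ and $\alpha_k=\alpha_0(k+1)^{-1/2}$.

## IV. Existence and Limit Behavior

*Theorem 1:* Fix the maps $\varphi_i$ and the gates $h_i$. There is a null set $\mathcal Z$ such that the following holds for every $(v,a)\notin\mathcal Z$, every gatewise smoothing and every schedule.

1) Every bounded solution of (5) converges to a chain critical point, and $\dot u(t)\to0$.
2) There is a null set of initial points outside which every bounded solution converges to a strong local minimizer of $f$.
3) If $\nu(t)=\mu_0e^{-t}$, the convergence in 2) is exponential.

*Theorem 2:* For almost every $(v,a)$, the following holds for every gatewise smoothing and every schedule.

1) Every solution of (6) along which $u$ and $[\tilde g(u,\nu)]_+/\nu$ are bounded converges to a point of $\mathbb X$. For $x_0$ outside a null set, this limit is a strong local minimizer of (1).
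2) Under (A1)–(A3), every solution exists on $[0,\infty)$ and has these two boundedness properties. Hence, for almost every $x_0\in\mathbb R^n$, network (6) converges to a strong local minimizer of (1).

*Theorem 3:* Let $(v,a)\notin\mathcal Z$. Let $D$ be compact and convex, and let $L$ be the constant in (4) for $D$. Assume (8), and assume $\alpha_kL<\mu_k$ for all $k$. Then every sequence (7) that stays in $D$ converges. For $x_0$ outside a null set, its limit is a strong local minimizer of $f$.

*Remark 1:* An arbitrarily small random change of $(v,a)$, drawn once from a density, leaves $\mathcal Z$ almost surely. A change of size $\delta$ alters $f$ by $O(\delta)$ on bounded sets. The minimizers found are those of the changed problem. The exponential rate is asymptotic, and we claim no complexity bound.

## V. Examples

Let $W$ be a random vector that is standard Gaussian or has a smooth compactly supported density. For a globally Lipschitz function $f$, put

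$$f_W(x,\mu)=\mathbb E f(x+\mu W).$$

This classical smoothing is gradient consistent: all limits of its gradients are Clarke subgradients [3], [22]. We say that $x^*$ *traps* $f_W$ if, after replacing $\tilde f$ by $f_W$, both (5) and (7) converge to $x^*$ from a nonempty open set of initial points. This is required for every schedule and every choice satisfying (8).

*Theorem 4:* Let $f$ be the function (2), with $n\ge2$.

1) Let each absolute value be replaced by a standard smoothing. Then (5) with any schedule, and (7) under (8), converge to the global minimizer from every initial point.
2) Let $W$ be standard Gaussian. Then each of the $2^{n-1}-1$ nonminimizing Clarke stationary points traps $f_W$.

The experiments in [4] used BFGS and gradient sampling, and Theorem 4 makes no claim about those methods. The failure in 2) is not peculiar to the Gaussian kernel.

*Theorem 5:* Let $W$ have any smooth compactly supported density on $\mathbb R^2$, and let $f(x)=|x_1-1|+\big|x_2-K|x_1|\big|$. For all large $K$, the origin is not a local minimizer and traps $f_W$. Here and in Theorem 4, part 2), a nearby nonminimizing trap persists under all sufficiently small changes of $(v,a)$.

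Thus Theorem 1 is false for these convolution smoothings. The offsets in Theorem 1 cannot be dropped either.

*Example 1:* Write the linear function $vx$ as $|2x|-2|x|+vx$, and use (S1) with $\rho=1$. Then $\nabla\tilde f(\pm\mu/2,\mu)=v\pm1$. If $0<|v|<1$, the interval $[-\nu(t)/2,\nu(t)/2]$ is forward invariant for large $t$. So the origin attracts an open set for a whole range of tilts, although it is not a minimizer.

## VI. Conclusion

For generic nested problems, gatewise smoothing with a random initial point is enough to make bounded trajectories converge to strong local minimizers. Neither Clarke regularity nor noise is needed. Among the standard smoothings and schedules, the choice does not affect this conclusion. What matters is where the smoothing is applied. Convolution of the whole objective can turn a spurious Clarke stationary point into a stable attractor, and Gaussian convolution does so at every such point of Nesterov's function.

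## Appendix

*Proof of Proposition 1:* In (S1) we may take $\rho=1$ and $\kappa=0$. We use standard facts on Moreau envelopes [23]. The gradient $s=\nabla\tilde h(z,\mu)$ is characterized by $s\in\partial h(z-\mu s)$. It satisfies $\|s\|\le\operatorname{dist}(0,\partial h(z))$ and $\partial_\mu\tilde h=-\|s\|^2/2$. For $s'=\nabla\tilde h(z',\mu')$, monotonicity of $\partial h$ gives

$$\mu\|s-s'\|\le\|z-z'\|+|\mu-\mu'|\,\|s'\|.$$

In (S2), the functions $\theta'$, $\theta''$, $\zeta\theta''$ and $\theta-\zeta\theta'$ are bounded. So each gate satisfies the stated bounds, and the chain rule transfers them to $\tilde f$.

Each $\tilde h(\cdot,\mu)$ is convex and tends to $h$ locally uniformly. Hence limits of its gradients are subgradients of $h$. The last assertion now follows from the continuity of $G$. ■

Let $h:\mathbb R^k\to\mathbb R$ be a gate with proximal map $\pi$. By Minty's theorem [23], $\xi\mapsto(\pi(\xi),\xi-\pi(\xi))$ is a Lipschitz homeomorphism of $\mathbb R^k$ onto the graph of $\partial h$. Call $\xi$, and the corresponding pair, *ordinary* if $\pi$ is smooth and of constant rank near $\xi$. Since $\pi$ is semialgebraic, the remaining points form a closed null set [24].

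*Lemma 1:* Let $(z^*,s^*)$ be ordinary. There are an integer $d\ge0$, a point $\zeta^*\in\mathbb R^d$, smooth maps $\psi$ (with values in $\mathbb R^d$) and $\ell$ near $z^*$, and a smooth function $E$ near $(z^*,\zeta^*,0)$, such that

$$\psi(z^*)=0,\qquad\nabla\psi(z^*)^T\nabla\psi(z^*)=I,\qquad\nabla\ell(z^*)=s^*,$$

and the following hold with $M=\{\psi=0\}$.

1) Near $(z^*,s^*)$, the graph of $\partial h$ consists of the pairs $(p,\nabla\ell(p)+\nabla\psi(p)\eta)$ with $p\in M$. Also $\partial h(z^*)\subseteq s^*+\operatorname{range}\nabla\psi(z^*)$.
2) $h=\ell$ on $M$, and $h\ge\ell+\gamma\|\psi\|$ near $z^*$.
3) $\tilde h(z,\mu)=\ell(z)+\mu E(z,\psi(z)/\mu,\mu)$ whenever $\mu>0$ and the argument of $E$ is near $(z^*,\zeta^*,0)$. At that point, $\nabla_\zeta E=0$ and $\nabla^2_\zeta E\succ0$.
4) If $z\to z^*$, $\mu\downarrow0$ and $\nabla\tilde h(z,\mu)\to s^*$, then $\psi(z)/\mu\to\zeta^*$.

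*Proof:* By the constant rank theorem, $\pi$ is a submersion from a small neighborhood $U$ of $z^*+s^*$ onto a manifold $M$. Let $d$ be its codimension and $\psi$ a normalized defining map. The Moreau envelope with parameter one has the smooth gradient $\xi-\pi(\xi)$ on $U$. It equals $h(\pi(\xi))+\|\xi-\pi(\xi)\|^2/2$, so $h\circ\pi$ is smooth on $U$. Composing with a local section of $\pi$ shows that $h|_M$ has a smooth extension $\ell$.

If $p\in M$ and $s\in\partial h(p)$, then $p$ minimizes $\ell-\langle s,\cdot\rangle$ on $M$. So $s-\nabla\ell(p)$ is normal to $M$. Adding to $\ell$ a linear combination of the components of $\psi$, we arrange $\nabla\ell(z^*)=s^*$. The Minty map sends $U$ continuously and injectively into the $k$-dimensional manifold of pairs described in 1). By invariance of domain, its image is open in that manifold. This proves 1).

For $z\notin M$ near $z^*$, let $p$ be the nearest point of $M$. By 1), $\nabla\ell(p)+\gamma(z-p)/\|z-p\|\in\partial h(p)$ for a fixed small $\gamma$. The subgradient inequality gives $h(z)\ge\ell(z)+\gamma\|z-p\|-C\|z-p\|^2$, which proves 2).

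Consider (S1). After rescaling $\mu$, we may take $\rho=1$. For any $p$ near $z^*$ and small $\eta,\mu$, put

$$s=\nabla\ell(p)+\nabla\psi(p)\eta,\qquad z=p+\mu s,\qquad\zeta=\int_0^1\nabla\psi(p+\tau\mu s)^Ts\,d\tau.$$

At $\mu=0$ we have $z=p$. If also $p=z^*$, then $\zeta=\zeta^*+\eta$, where $\zeta^*=\nabla\psi(z^*)^Ts^*$. So $(p,\eta,\mu)\mapsto(z,\zeta,\mu)$ is a local diffeomorphism.

Since $\psi(z)-\psi(p)=\mu\zeta$, the relation $\zeta=\psi(z)/\mu$ means $p\in M$. In that case $s\in\partial h(p)$, and therefore

$$\tilde h(z,\mu)=\ell(p)+\tfrac\mu2\|s\|^2+\kappa\mu=\ell(z)+\mu E,\qquad E=\tfrac12\|s\|^2+\kappa-\int_0^1\langle\nabla\ell(p+\tau\mu s),s\rangle\,d\tau .$$

Viewed as a function of $(z,\zeta,\mu)$, this $E$ satisfies $E(z^*,\zeta,0)=\frac12\|\zeta-\zeta^*\|^2+\text{const}$. This proves 3). In 4), let $s=\nabla\tilde h(z,\mu)$. Then $z-\mu s\in M$ eventually, by 1), and the limit follows.

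Consider (S2), and write $\tilde h=\mu\theta(z/\mu)$ for either gate. If $z^*=0$, then $s^*$ is interior to $\partial h(0)$. Take $\psi(z)=z$, $\ell(z)=s^*z$, $E=\theta(\zeta)-s^*\zeta$ and $\zeta^*=(\theta')^{-1}(s^*)$. If $z^*\ne0$, take $d=0$ and $\ell=h$. Then $E=(\tilde h-h)/\mu$ is a constant multiple of $\ln(1+e^{-|z|/\mu})$ or of $\mu/(\sqrt{z^2+4\mu^2}+|z|)$. Both extend smoothly across $\mu=0$. ■

Let $(x^*,s^*)$ be a critical pair for which all $(z_i^*,s_i^*)$ are ordinary. Apply Lemma 1 to each gate. For $e\in\mathbb R^N$, define smooth maps $\hat z_i(x,e)$ and $\hat f(x,e)$ by using $y_i=\ell_i(z_i)+e_i$ in (3). We omit $e$ when it is zero. Then

$$\nabla\hat f(x^*)=0,\qquad\partial_{e_i}\hat f(x^*,0)=\lambda_i^*.$$

Put $\hat\psi(x)=(\psi_i(\hat z_i(x)))_{i=1}^N$ and

$$R=\nabla\hat\psi(x^*)=\big[Z_1^*\nabla\psi_1(z_1^*),\dots,Z_N^*\nabla\psi_N(z_N^*)\big],\qquad\Lambda=\operatorname{diag}(\lambda_i^*I_{d_i}).$$

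Let the columns of $T$ be an orthonormal basis of $\ker R^T$, and put $B=T^T\nabla^2\hat f(x^*)T$. Blocks of size zero are ignored. We call the pair *nondegenerate* if $R\Lambda$ is injective and $B$ is nonsingular. In that case $R$ is injective and $\Lambda$ is invertible.

*Lemma 2:* There is a null set $\mathcal Z$ such that, for $(v,a)\notin\mathcal Z$, every critical pair is nondegenerate and every bounded set contains finitely many chain critical points. Each such point belongs to exactly one critical pair.

*Proof:* Given $(x,\xi_1,\dots,\xi_N)$, put $z_i=\pi_i(\xi_i)$, $s_i=\xi_i-z_i$ and $y_i=h_i(z_i)$. Define $\mathcal T(x,\xi)=(v,a)$, where $a_i=z_i-\varphi_i(x,y_1,\dots,y_{i-1})$ and $v$ is the vector that makes $G(x,y,s)=0$. The critical pairs for $(v,a)$ correspond to the points of $\mathcal T^{-1}(v,a)$.

The map $\mathcal T$ is locally Lipschitz between spaces of equal dimension, and it is smooth where all $\xi_i$ are ordinary. Let $\mathcal Z$ consist of the image of the remaining null set together with the critical values. By Sard's theorem, $\mathcal Z$ is null. For $(v,a)\notin\mathcal Z$, the map $\mathcal T$ is a local diffeomorphism at each preimage. The critical pairs thus form a closed discrete set. Since $s$ is bounded when $x$ is bounded, finiteness follows.

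Suppose that $(\delta x,\eta)$ satisfies

$$R^T\delta x=0,\qquad\nabla^2\hat f(x^*)\delta x+R\Lambda\eta=0.\tag{9}$$

Put $x=x^*+\tau\delta x$. Then $\hat\psi(x)=O(\tau^2)$, so $\hat z_i(x)$ is within $O(\tau^2)$ of a point $p_i\in M_i$. Put $s_i=\nabla\ell_i(p_i)+\tau\nabla\psi_i(p_i)\eta_i$, which lies in $\partial h_i(p_i)$, and $\xi_i=p_i+s_i$. At this point

$$G=\nabla\hat f(x)+\tau R\Lambda\eta+O(\tau^2)=O(\tau^2),$$

and $\mathcal T(x,\xi)=(v,a)+O(\tau^2)$. By local invertibility, $(x,s)-(x^*,s^*)=O(\tau^2)$. Hence $\delta x=0$, and then $\eta=0$.

So (9) has only the zero solution. Taking $\delta x=0$ shows that $R\Lambda$ is injective. If $Bw=0$, then $\nabla^2\hat f(x^*)Tw\in\operatorname{range}R=\operatorname{range}R\Lambda$. Thus $\delta x=Tw$ solves (9) for some $\eta$, and $w=0$.

Finally, let $(x^*,s)$ be another critical pair. By Lemma 1, $s_i-s_i^*=\nabla\psi_i(z_i^*)\eta_i$ for some $\eta_i$. Change $s^*$ to $s$ one block at a time, starting from the last. This gives

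$$0=G(x^*,y^*,s)-G(x^*,y^*,s^*)=\sum_i\lambda_i(s)\,Z_i^*\nabla\psi_i(z_i^*)\eta_i .$$

Since $R$ is injective, $\lambda_i(s)\eta_i=0$ for all $i$. If $s_j=s_j^*$ for all $j>i$, then $\lambda_i(s)=\lambda_i^*$, which is nonzero when $d_i>0$. Downward induction gives $s=s^*$. ■

*Lemma 3:* Let $(v,a)\notin\mathcal Z$ and let $x^*$ be chain critical. There are a point $\omega^*$ and a smooth function $\Psi$ near $(x^*,\omega^*,0)$ with the following properties.

1) Whenever $\mu>0$ and the argument of $\Psi$ is near $(x^*,\omega^*,0)$,
$$\tilde f(x,\mu)=\hat f(x)+\mu\Psi\big(x,\hat\psi(x)/\mu,\mu\big).\tag{10}$$
2) At $(x^*,\omega^*,0)$, we have $\nabla_\omega\Psi=0$, and $H:=\nabla^2_\omega\Psi=\operatorname{diag}(\lambda_i^*\nabla^2_\zeta E_i)$ is nonsingular.
3) If $x\to x^*$, $\mu\downarrow0$ and $\nabla\tilde f(x,\mu)\to0$, then $\hat\psi(x)/\mu\to\omega^*$.
4) If $B\succ0$ and $H\succ0$, then $x^*$ is a strong local minimizer of $f$.

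*Proof:* The map $\hat z_i(x,e)$ involves only the $e_j$ with $j<i$. So we can define functions of $(x,\omega,\mu)$ recursively by

$$\zeta_i=\omega_i+\frac{\psi_i(\hat z_i(x,\mu\epsilon))-\psi_i(\hat z_i(x))}{\mu},\qquad\epsilon_i=E_i\big(\hat z_i(x,\mu\epsilon),\zeta_i,\mu\big),\tag{11}$$

and put $\Psi=(\hat f(x,\mu\epsilon)-\hat f(x))/\mu$. The quotients extend smoothly to $\mu=0$. At $x=x^*$ and $\mu=0$, we have

$$\zeta_i=\omega_i+\sum_{j<i}r_{ij}\epsilon_j,\qquad\epsilon_i=E_i(z_i^*,\zeta_i,0),\qquad\Psi=\sum_i\lambda_i^*\epsilon_i,$$

with constant vectors $r_{ij}$. Choose $\omega^*$ successively so that $\zeta_i=\zeta_i^*$ for all $i$. At this point $\nabla_\zeta E_i=0$, so $\partial\epsilon/\partial\omega=0$ and $\partial\zeta/\partial\omega=I$. This proves 2).

Let $\omega=\hat\psi(x)/\mu$. Induction on $i$ with Lemma 1, part 3), gives $\tilde z_i=\hat z_i(x,\mu\epsilon)$, $\psi_i(\tilde z_i)=\mu\zeta_i$ and $\tilde y_i=\ell_i(\tilde z_i)+\mu\epsilon_i$. This proves 1).

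In 3), Proposition 1 and the uniqueness in Lemma 2 give $\tilde s\to s^*$. By Lemma 1,

$$\psi_i(\tilde z_i)/\mu\to\zeta_i^*,\qquad(\tilde y_i-\ell_i(\tilde z_i))/\mu\to E_i(z_i^*,\zeta_i^*,0).$$

These two quantities satisfy the first equation of (11) as $\zeta_i$ and $\epsilon_i$, with $\omega=\hat\psi(x)/\mu$. Hence $\omega\to\omega^*$.

For 4), write $f(x)=\hat f(x,e)$ with $e_i=h_i(z_i)-\ell_i(z_i)$. If $d_i=0$, then $e_i=0$ near $x^*$. Otherwise $\lambda_i^*>0$ and $e_i\ge\gamma\|\psi_i(z_i)\|$. It follows that $f(x)\ge\hat f(x)+\gamma\|e\|$ and $\|\hat\psi(x)\|\le C\|e\|$.

Put $w=T^T(x-x^*)$. The pair $(w,\hat\psi)$ is a local coordinate system, and $x-x^*=Tw+O(\|\hat\psi\|+\|w\|^2)$. Since $\nabla\hat f(x^*)=0$, we obtain

$$f(x)-f(x^*)\ge\tfrac12w^TBw+\gamma\|\hat\psi(x)\|-o\big(\|w\|^2+\|\hat\psi(x)\|\big).$$

This gives quadratic growth. ■

The next lemma shows that a trajectory enters the boundary layer in which (10) holds and never leaves it.

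*Lemma 4:* Let $u$ and $\nu>0$ be continuous and piecewise $C^1$ on $[0,\infty)$. Suppose that $u$ is bounded, $\nu\downarrow0$, $\dot\nu\to0$, and

$$\dot u=-\nabla\tilde f(u,\nu)+o(1),\qquad\int_0^\infty\|\dot u\|^2dt<\infty.$$

Then every accumulation point of $u$ is chain critical. If $(v,a)\notin\mathcal Z$, then $u$ converges to a point $x^*$, $\nabla\tilde f(u,\nu)\to0$, and $\hat\psi(u)/\nu\to\omega^*$.

*Proof:* Suppose that $\bar x$ is not chain critical. By Proposition 1, $\|\nabla\tilde f\|$ is bounded away from zero near $\bar x$ for small $\mu$. Since $\dot u$ is bounded for large $t$, each late visit to a small ball about $\bar x$ is followed by an interval of fixed length on which $\|\dot u\|\ge\gamma$. So $\bar x$ is not an accumulation point.

Now let $(v,a)\notin\mathcal Z$. The set of accumulation points is connected and finite, so $u\to x^*$. Put

$$V(t)=\tilde f(u,\nu)-\hat f(u)-\nu\Psi(x^*,\omega^*,0).$$

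Then $V\to0$. Since $\nabla\hat f(u)\to0$ and $\dot\nu\to0$,

$$\dot V=-\|\nabla\tilde f(u,\nu)\|^2+o(1).\tag{12}$$

Fix $\delta>0$. By Lemma 3, parts 1) and 3), there is $\varepsilon>0$ such that, for large $t$, the inequality $|V|\ge\delta\nu$ implies $\|\nabla\tilde f\|\ge\varepsilon$. At such times both $V+\delta\nu$ and $V-\delta\nu$ have derivative at most $-\varepsilon^2/2$.

If $V+\delta\nu\le0$ at a late time, this function decreases to $-\infty$, which is impossible. The function $V-\delta\nu$ cannot stay positive, and once it is nonpositive it remains so. As $\delta$ was arbitrary, $V=o(\nu)$.

Suppose that $\|\nabla\tilde f\|\ge2\varepsilon>0$ at times $t_k\to\infty$. By (4), there is $\tau>0$ such that $\|\nabla\tilde f\|\ge\varepsilon$ on $[t_k,t_k+\tau\nu(t_k)]$ for large $k$. By (12), $V$ drops on this interval by at least $\varepsilon^2\tau\nu(t_k)/2$. This contradicts $V=o(\nu)$. Hence $\nabla\tilde f\to0$, and Lemma 3, part 3), completes the proof. ■

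*Proof of Theorem 1:* Along a bounded solution,

$$\frac d{dt}\tilde f(u,\nu)\le-\|\dot u\|^2+C|\dot\nu|.\tag{13}$$

So $\int\|\dot u\|^2<\infty$, and Lemma 4 gives 1).

Fix a chain critical point $x^*$. For $\mu>0$, use the coordinates $w=T^T(x-x^*)$ and $\omega=\hat\psi(x)/\mu$. The point $x$ is a smooth function of $(w,\mu\omega)$. At $(0,\omega^*,0)$ its derivative in $w$ is $T$, and its derivative in $\omega$ is zero. By (10),

$$\nabla\tilde f=\nabla\hat f+\nabla\hat\psi\,\nabla_\omega\Psi+\mu\nabla_x\Psi=:\Gamma(w,\omega,\mu).$$

The map $\Gamma$ is smooth near $(0,\omega^*,0)$ and vanishes there. At that point $\partial_\omega\Gamma=RH$, and $T^T\partial_w\Gamma=B$ because $T^TR=0$. The network becomes

$$\dot w=-T^T\Gamma,\qquad\frac d{dt}(\nu\omega)=-\nabla\hat\psi^T\Gamma.\tag{14}$$

Take two solutions whose coordinates $(w,\omega)$ lie in a small ball $\mathcal N$ about $(0,\omega^*)$ for $t\ge t_0$. Let $\Delta=(\Delta w,\Delta\omega)$ be the difference of their coordinates. With the fixed matrix $J=R^T\partial_w\Gamma(0,\omega^*,0)$, the mean value theorem gives

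$$\Delta\dot w=-B\Delta w+r_1,\qquad\nu\Delta\dot\omega=-J\Delta w-R^TRH\Delta\omega+r_2.\tag{15}$$

Here $\|r_1\|+\|r_2\|\le\varepsilon\|\Delta\|$, and $r_2$ includes the term $-\dot\nu\Delta\omega$. We can make $\varepsilon$ as small as we wish by shrinking $\mathcal N$ and increasing $t_0$. Define

$$Q=K\Delta w^TB\Delta w+\nu\,\Delta\omega^TH\Delta\omega.$$

Then

$$\dot Q=-2K\|B\Delta w\|^2-2\|RH\Delta\omega\|^2-2\Delta\omega^THJ\Delta w+O\big((K\varepsilon+\varepsilon+|\dot\nu|)\|\Delta\|^2\big).$$

The matrices $B$ and $RH$ are injective. Choose $K$ large, and then choose $\mathcal N$ and $t_0$. We obtain

$$\dot Q\le-\gamma\|\Delta\|^2.\tag{16}$$

Suppose that $B$ or $H$ has a negative eigenvalue. For an integer $j\ge t_0$, consider the solutions that converge to $x^*$ and have coordinates in $\mathcal N$ for all $t\ge j$. Let $S_j$ be the set of their coordinates at time $j$. For any two of these solutions, $Q$ is nonincreasing by (16), and $Q\to0$ by Lemma 4. Hence $Q(j)\ge0$.

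So the quadratic form $\operatorname{diag}(KB,\nu(j)H)$ is nonnegative on all differences of points in the closure of $S_j$. Each line parallel to a negative eigenvector of this form meets that closure at most once. By Fubini's theorem, $S_j$ is null.

By Lemma 4, every solution converging to $x^*$ passes through some $S_j$. The coordinate change and the backward flow from time $j$ are locally Lipschitz. Therefore the initial points of these solutions form a null set. There are countably many chain critical points, and those with $B\succ0$ and $H\succ0$ are strong local minimizers by Lemma 3. This proves 2).

For 3), let $B\succ0$ and $H\succ0$. The constant $(0,\omega^*)$ solves (14) up to an error $O(\nu+|\dot\nu|)$. Comparing a solution with this constant gives

$$\dot Q\le-\gamma\|\Delta\|^2+C(\nu+|\dot\nu|)^2,\qquad\gamma\|w\|^2\le Q\le C\|\Delta\|^2.$$

For $\nu=\mu_0e^{-t}$, the function $Q$ therefore decays exponentially. So does $\|u-x^*\|\le C(\|w\|+\nu)$. ■

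*Proof of Theorem 2:* Solutions stay in $\mathbb X_1=\{x:Ax=b\}$, which we identify isometrically with a Euclidean space. The tilt then acts through $Pv$. Null sets of tilts or of initial points in that space pull back to null sets in $\mathbb R^n$. Put $q=\|[\tilde g]_+\|$.

1) For a positive integer $\sigma$, add the gate $h_{N+1}(z)=\sigma\|[z]_+\|$ with input $g(x)$. Then $f_\sigma=f+\sigma\|[g]_+\|$ is a nested function. Smooth the new gate by (S1) with $\rho=1$ and $\kappa=0$. Its gradient is $[z]_+/\mu$ wherever $\|[z]_+\|\le\sigma\mu$.

Thus a solution of (6) with $q\le\sigma\nu$ for all $t$ solves (5) for $f_\sigma$ on $\mathbb X_1$. Apply Theorem 1 for each $\sigma$, and take the countable unions of the exceptional sets. The limit is feasible because $q\to0$. A feasible strong local minimizer of $f_\sigma$ on $\mathbb X_1$ is a strong local minimizer of (1).

2) Convexity gives $\langle x-\hat x,\nabla(q^2/2)\rangle\ge-q(\hat x,\mu)^2/2$. Together with (A3) and Gronwall's inequality, this excludes blow-up in finite time.

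For small $\mu$, we have $\tilde g_j(\hat x,\mu)\le-\beta<0$ for all $j$. Then $\langle x-\hat x,\nabla\tilde g_j\rangle\ge\tilde g_j+\beta$, and so

$$\langle x-\hat x,\nabla(q^2/2)\rangle\ge q^2+\beta q.\tag{17}$$

Choose an open ball about $\hat x$ that contains $\mathbb X$. On its boundary in $\mathbb X_1$, the function $\max_j\tilde g_j$ is bounded below by a positive constant for small $\mu$. By convexity along rays from $\hat x$, we have $q\ge\gamma\|x-\hat x\|$ on $\mathbb X_1$ outside the ball. There, for large $t$,

$$\frac d{dt}\frac12\|u-\hat x\|^2\le\Big(C-\frac{\gamma^2}\nu\Big)\|u-\hat x\|^2<0.$$

Hence $u$ is bounded.

For large $t$, (17) now gives $\|P\nabla q\|^2\ge\gamma_1>0$ wherever $q>0$ on the trajectory. At those times $\dot q\le C-\gamma_1q/\nu$. Take $t_1$ so large that these estimates hold and $|\dot\nu|\le\gamma_1/2$ for $t\ge t_1$. Take $\sigma>2C/\gamma_1$ with $q\le\sigma\nu$ on $[0,t_1]$. After $t_1$, the function $q-\sigma\nu$ decreases whenever it is nonnegative. So $q\le\sigma\nu$ for all $t$. ■

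*Proof of Theorem 3:* The descent lemma and Proposition 1 give

$$\tilde f(x_{k+1},\mu_{k+1})\le\tilde f(x_k,\mu_k)-\frac{\alpha_k}2\|\nabla\tilde f(x_k,\mu_k)\|^2+C(\mu_k-\mu_{k+1}).\tag{18}$$

Interpolate $x_k$ and $\mu_k$ linearly at the times $\sum_{j<k}\alpha_j$. By (4), (8) and (18), the interpolants satisfy the hypotheses of Lemma 4. So $x_k\to x^*$ and $(w_k,\omega_k)\to(0,\omega^*)$.

Writing $\Gamma_k=\Gamma(w_k,\omega_k,\mu_k)$, we have

$$w_{k+1}=w_k-\alpha_kT^T\Gamma_k,\qquad\mu_{k+1}\omega_{k+1}=\mu_k\omega_k-\alpha_k\int_0^1\nabla\hat\psi(x_k-\tau\alpha_k\Gamma_k)^T\Gamma_k\,d\tau.$$

The integral is a smooth function of $(w_k,\omega_k,\mu_k,\alpha_k)$ and equals $\nabla\hat\psi^T\Gamma$ at $\alpha_k=0$. Hence (15) holds for the difference quotients with step $\alpha_k$, with $\mu_{k+1}$ in place of $\nu$.

Define $Q_k$ using $\mu_k$. The additional terms in $Q_{k+1}-Q_k$ are

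$$O\big(\alpha_k^2+\alpha_k^2/\mu_{k+1}+\mu_k-\mu_{k+1}\big)\|\Delta_k\|^2=o(\alpha_k)\|\Delta_k\|^2.$$

So $Q_{k+1}\le Q_k-\gamma\alpha_k\|\Delta_k\|^2$ for large $k$. As before, the sets $S_j$ are null when $B$ or $H$ has a negative eigenvalue. Since $\alpha_kL<\mu_k$, each step of (7) is bi-Lipschitz on $D$. Thus these sets pull back to null sets of initial points. ■

*Lemma 5:* Let $f$ and $h$ be globally Lipschitz, with $h$ positively homogeneous and $f(x^*+d)=f(x^*)+h(d)$ for all small $d\in\mathbb R^n$. Put $\mathcal H(d)=\mathbb Eh(d+W)$. If some compact set $D_0$ satisfies

$$\min_{D_0}\mathcal H<\min_{\operatorname{bd}D_0}\mathcal H,\tag{19}$$

then $x^*$ traps $f_W$.

*Proof:* The function $\mathcal H$ is smooth. By Sard's theorem, it has a regular value $c_0$ strictly between the two minima. The set $D=\{d\in D_0:\mathcal H(d)\le c_0\}$ is compact, has nonempty interior, and lies in the interior of $D_0$.

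The gradients $\nabla f(x^*+\mu(d+W))$ and $\nabla h(d+W)$ are bounded, and they agree almost surely on the event that $\mu(d+W)$ is small. Hence $\nabla f_W(x^*+\mu d,\mu)\to\nabla\mathcal H(d)$ as $\mu\downarrow0$, uniformly on $D_0$. Put $d=(u-x^*)/\nu$ in (5) and $d_k=(x_k-x^*)/\mu_k$ in (7). On $D_0$,

$$\nu\dot d=-\nabla\mathcal H(d)+o(1),\qquad d_{k+1}=d_k-\frac{\alpha_k}{\mu_{k+1}}\big(\nabla\mathcal H(d_k)+o(1)\big).$$

Near the level $c_0$, the norm $\|\nabla\mathcal H\|$ is bounded away from zero, so $\mathcal H$ decreases there at late times. The discrete steps tend to zero. In both cases $D$ is therefore forward invariant from some time on, and trajectories that are in $D$ at that time converge to $x^*$.

The flow up to that time is a homeomorphism of $\mathbb R^n$. Each discrete step is a bounded continuous perturbation of the identity, so it is onto by Brouwer's theorem. In both cases, the preimage of the interior of $D$ is nonempty and open. ■

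*Proof of Theorem 4:* 1) Here the bounds of Proposition 1 hold globally, and $f$ is coercive. By (13), and by (18) for large $k$, all trajectories are bounded. By the first part of Lemma 4, their accumulation points are chain critical.

In a critical pair, let $s_0$ belong to $|x_1-1|$, let $s_i$ belong to the $i$th outer absolute value, and let $s_i'$ belong to $|x_i|$. The equation $G=0$ reads

$$s_{n-1}=0,\qquad s_{i-1}=2s_is_i'\quad(1<i<n),\qquad s_0=8s_1s_1'.$$

So $s_0=\dots=s_{n-1}=0$. Every term of (2) then vanishes, and $x=(1,\dots,1)$.

2) The nonminimizing Clarke stationary points are the points $x^*$ with $x^*_{i+1}=2|x^*_i|-1$ for all $i<n$ and $x_j^*=0$ for some $j<n$ [4]. At such a point, $x_1^*<1$ and $x_i^*\ne0$ for $i\ne j$.

For $i<n$ with $i\ne j$, put $l_i=d_{i+1}-2\operatorname{sign}(x_i^*)d_i$. These variables, together with $d_j$ and $d_{j+1}$, are linear coordinates, and

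$$d_1=\pm2^{1-j}d_j+\sum_{i<j}\pm2^{-i}l_i .$$

The local model of $f$ is therefore

$$h(d)=\sum_{i\ne j}(|l_i|+\beta_il_i)+\big|d_{j+1}-2|d_j|\big|-\beta d_j,\qquad|\beta_i|\le\tfrac18,\quad0<|\beta|\le\tfrac14.$$

Let $X,Y$ be independent standard normal variables, and put $\Theta(s,r)=\mathbb E\big|r+Y-2|s+X|\big|$. Then

$$\mathcal H(d)=\sum_{i\ne j}\big(\mathbb E|l_i+\sqrt5X|+\beta_il_i\big)+\Theta(d_j,d_{j+1})-\beta d_j.$$

We need two estimates of $\Theta$.

For a lower bound, write $|s+X|=s+X+2[-s-X]_+$. Multiply the expression inside the outer absolute value by $\operatorname{sign}(Y-2X)$, which has mean zero. Since $\Theta$ is even in $s$ and $\mathbb E[X-\frac32]_+=0.0293\ldots$, we get for every $r$

$$\Theta(\pm\tfrac32,r)\ge\mathbb E|Y-2X|-4\,\mathbb E[X-\tfrac32]_+>\sqrt{10/\pi}-0.12>1.66.$$

For an upper bound, use

$$\big|y-|x|\big|=2\max\{y,|x|\}-|x|-y\le|y-x|+|y+x|-|x|-y$$

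with $y=\frac32+Y$ and $x=2X$. The even function $t\mapsto\mathbb E|t+\sqrt5X|$ has second derivative at most $\sqrt{2/(5\pi)}$. Its value at $\frac32$ is thus at most $\frac{49}{40}\sqrt{10/\pi}$. Consequently,

$$\Theta(0,\tfrac32)\le\tfrac{49}{20}\sqrt{10/\pi}-2\sqrt{2/\pi}-\tfrac32<1.28.$$

Since $1.66-\frac38>1.28$, the function $\Theta(s,r)-\beta s$ is larger on both lines $s=\pm\frac32$ than at $(0,\frac32)$. It tends to infinity as $|r|\to\infty$, uniformly for $|s|\le\frac32$. Each remaining summand of $\mathcal H$ is a coercive function of its own variable. So (19) holds for

$$D_0=\{d:\ |d_j|\le\tfrac32,\ |d_{j+1}|\le r_0,\ |l_i|\le r_0\ \text{for all } i\ne j\}$$

when $r_0$ is large. Lemma 5 applies. ■

*Proof of Theorem 5:* At the origin, the local model is $h(d)=-d_1+\big|d_2-K|d_1|\big|$. It is negative at $(1,K)$, so the origin is not a local minimizer.

Write $W=(X,Y)$. For an integrable random variable $U$, put $\operatorname{dev}U=\min_r\mathbb E|U-r|$; the minimum is attained exactly at the medians. We have

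$$\Big|\min_r\mathbb E\big|r+Y-K|s+X|\big|-K\operatorname{dev}|s+X|\Big|\le\mathbb E|Y|.$$

Choose $s_1$ larger than the essential supremum of $|X|$. Then $\operatorname{dev}|{\pm s_1}+X|=\operatorname{dev}X$. Let $-s_0$ be a median of $X$. Since zero is not a median of $|s_0+X|$,

$$\operatorname{dev}|s_0+X|<\mathbb E|s_0+X|=\operatorname{dev}X.$$

Suppose that $K$ times this gap exceeds $2\mathbb E|Y|+2s_1$. Then (19) holds for $D_0=[-s_1,s_1]\times[-r_0,r_0]$ with $r_0$ large, and Lemma 5 applies.

It remains to treat small changes of $(v,a)$, here and in Theorem 4. The gates that vanish at the trap give $n$ equations. With the signs of the other gates fixed, these can be solved successively for the coordinates, and they have a nearby solution for small offsets. At that solution the local model is $h(d)+\langle v,d\rangle$. For small $v$, this model still takes a negative value and still satisfies the strict inequality (19). ■
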